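# Safely Learning Linear Systems with Few Bits and Few Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmadi, Chaudhry, Sindhwani and Tu gave a greedy algorithm that recovers an unknown linear system from one-step safe queries whenever this can be done. We show that its queries can have exponentially many bits, even when the safety region is a cube and the prior is an interval matrix. We strengthen their theorem with an algorithm that succeeds on the same rational instances and whose running time is polynomial in the sizes of the instance and of its shortest successful experiment. This is optimal, up to a polynomial, on every learnable instance. It gives polynomial time for every polyhedral safety region when the prior constrains the rows of the matrix separately. Under a nondegeneracy condition, the algorithm also uses, with high probability, exactly as few measurements as a safe learner who knows the system in advance. Finally, we show that priors which couple the rows can force every safe learner to use exponentially many bits, and that deciding safe learnability is equivalent to linear programming with coefficients given by arithmetic circuits.

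## 1. Introduction and Problem Formulation

A safe learner uses each observation to justify its next experiment. The solution of one optimization problem therefore becomes part of the constraints of the next, and the numbers involved can grow at every step. Rounding them is delicate, since the set of safe experiments may have empty interior. This paper asks how much computation, and how many measurements, safe learning requires.

We work in the model of Ahmadi et al. (2021). The system is $x_{t+1}=A_\star x_t$, where $A_\star$ is an unknown element of a given polyhedron $U_0\subseteq\mathbb R^{n\times n}$. The state must remain in a given polyhedron
$$S=\{x\in\mathbb R^n\mid h_\ell^Tx\le b_\ell,\ \ell=1,\dots,r\}.$$
A query at $x$ reveals $A_\star x$. After queries $x_1,\dots,x_k$, define
$$
\begin{aligned}
U_k&=\{A\in U_0\mid Ax_j=A_\star x_j,\ j\le k\},\\
S_k&=\{x\in S\mid Ax\in S\ \ \forall A\in U_k\},\\
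W_k&=\{x\in\mathbb R^n\mid Ax=A'x\ \ \forall A,A'\in U_k\}.
\end{aligned}
$$
These are the remaining uncertainty, the set of safe queries, and the subspace on which the dynamics are known. A sequence $x_1,\dots,x_m$ is a *safe experiment* if $x_k\in S_{k-1}$ for all $k$. *One-step safe learning is possible* if some safe experiment makes $U_m$ a singleton. In that case, $m_\star$ denotes the least such $m$.

The main theorem of Ahmadi et al. (2021) states that their algorithm returns a matrix if and only if one-step safe learning is possible. We call it the *greedy algorithm*. At each step it minimizes a given cost $c^Tx$ over $S_k$. It queries the minimizer if this is linearly independent of the earlier queries, and otherwise tries to perturb it. It makes at most $n$ queries and solves polynomially many linear programs. The theorem does not bound the sizes of these programs.

To discuss running time, we take all data, including $A_\star$, to be rational. Let $N$ be the total bit length of $S$, $U_0$, $A_\star$, $c$ and a tolerance $\varepsilon\in(0,1)$. A vector is *$\beta$-short* if it equals $p/q$ with $p\in\mathbb Z^n$, $q\in\mathbb Z$, $\|p\|_\infty\le2^\beta$ and $1\le q\le2^\beta$.

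**Definition 1.** A safe experiment $x_1,\dots,x_m$ is *exhaustive* if $S_m\subseteq W_m$. The *precision* $\beta_\star$ of an instance is the least integer $\beta\ge1$ for which some exhaustive experiment consists of $\beta$-short queries.

After an exhaustive experiment, no safe query gives new information. When safe learning is possible, the exhaustive experiments are exactly those that determine $A_\star$ (Lemma 2). The experiments defining $\beta_\star$ and $m_\star$ may be designed with knowledge of $A_\star$.

Our contributions are the following.

1. **Optimal time on every instance.** Algorithm 1 recovers $A_\star$ whenever safe learning is possible and certifies impossibility otherwise. It runs in time polynomial in $N$ and $\beta_\star$, without knowing $\beta_\star$ (Theorem 6). Any learner needs $\beta_\star$ steps just to write down an exhaustive experiment.
2. **Fewest measurements.** On nondegenerate instances, it makes exactly $m_\star$ queries with probability at least $1-\varepsilon$ (Theorem 6).
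3. **Polynomial time.** If $U_0$ constrains the rows separately, then $\beta_\star$ is polynomial in $N$ for all $S$ and $A_\star$. The same holds for every bounded $U_0$ with $A_\star$ in its interior (Theorem 7).
4. **An exponential separation.** For $S=[-1,1]^n$ and an interval prior, the greedy algorithm can take $2^{\Omega(n)}$ time and at least $n/10$ queries. On these instances, ours takes polynomial time and, with high probability, two queries (Theorem 9).
5. **Limits.** In general, $\beta_\star$ can be $2^{\Omega(n)}$, and deciding safe learnability is PosSLP-hard even when $A_\star$ is given (Theorem 10 and Corollary 11).

As in the theorem we strengthen, observations are exact and trajectories have length one.

## 2. Related Work

The closest works are Ahmadi et al. (2021) and its extended version, Ahmadi et al. (2023). The latter treats further horizons, priors and control inputs, and restates the one-step result as its Theorem 8. We use their linear programming description of $S_k$, and Lemma 2 is the monotonicity argument from their proof. We know of no earlier bound on the bit complexity of this learning problem.

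Lu et al. (2017) and Liu and Khosravi (2026) design safe inputs under probabilistic uncertainty. Yang et al. (2026) study the fixed point between a model and its safely explorable region. Shakouri et al. (2026) study how prior knowledge affects experiment design.

Without safety constraints, recovering a structured matrix from matrix–vector products is well studied (Halikias and Townsend, 2024; Amsel et al., 2026). In particular, generic queries are known to be optimal for linear families (Otto, 2023). Our count of measurements uses this idea, with queries that must also be safe and short.

Our rounding lemma uses the simultaneous Diophantine approximation of Lenstra et al. (1982). Using it to confine the short points of a thin convex set to a hyperplane is due to Grötschel et al. (1988); see also Frank and Tardos (1987) and Jiang (2020). Our lower bound uses repeated squaring and circuit simulation, which are familiar from semidefinite programming (Tarasov and Vyalyi, 2008). Here every safe set is polyhedral, and the multiplications arise from the learning process.

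## 3. One-Step Safe Learning with Short Queries

We rely on four published facts. "Length" means bit length.

- **(P1)** $S_k$ is the projection of an explicit polyhedron with polynomially many variables and constraints, whose coefficients are read off from $S$, $U_0$ and the pairs $(x_j,A_\star x_j)$ (Ahmadi et al., 2021, Theorem 1).
- **(P2)** Over a projection of a rational polyhedron, one can in polynomial time optimize a linear function and find points that affinely span the projection. The returned points can be taken to have length polynomial in that of the constraints alone (Schrijver, 1986; Grötschel et al., 1988).
- **(P3)** A polyhedron in $\mathbb R^d$ defined by any number of inequalities, each of length at most $\varphi$, is generated by points and rays of length polynomial in $d$ and $\varphi$ (Schrijver, 1986, Theorem 10.2). In particular, its points of polynomial length affinely span it.
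- **(P4)** Given $\gamma\in\mathbb Q^D$ and rational $\delta\in(0,1)$, one can find in polynomial time $\pi\in\mathbb Z^D$ and an integer $1\le\nu\le2^{D(D+1)/4}\delta^{-D}$ with $\|\pi-\nu\gamma\|_\infty\le\delta$ (Lenstra et al., 1982, Proposition 1.39).

**Lemma 2.**

(a) An exhaustive experiment with rational queries exists, so $\beta_\star$ is finite.

(b) All exhaustive experiments end with the same uncertainty set $U_\infty$, which is contained in the final uncertainty set of every safe experiment. Thus safe learning is possible if and only if $U_\infty=\{A_\star\}$.

(c) If a safe experiment $x_1,\dots,x_k$ is not exhaustive, then $S_k\setminus W_k$ contains a $\beta_\star$-short point.

*Proof.* For (a), query a rational point of $S_k\setminus W_k$ for as long as $S_k\not\subseteq W_k$. Each query increases $\dim W_k$, so the process ends.

Now compare safe experiments $x_1,\dots,x_k$ and $\tilde x_1,\dots,\tilde x_m$. If every $\tilde x_j$ lies in $W_k$, then $U_k\subseteq\tilde U_m$. Otherwise, let $j$ be the first index with $\tilde x_j\notin W_k$. Then $U_k\subseteq\tilde U_{j-1}$, so $\tilde x_j\in\tilde S_{j-1}\subseteq S_k$. Therefore
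$$U_k\subseteq\tilde U_m\qquad\text{or}\qquad \tilde x_j\in S_k\setminus W_k\ \text{ for some }j.\tag{1}$$
If the first experiment is exhaustive, only the first alternative can hold. This gives (b).

For (c), take the second experiment to be exhaustive and $\beta_\star$-short. By (b), the first alternative would give $U_k=U_\infty$, and hence $S_k\subseteq W_k$. So the second alternative holds. ∎

By (c), a short, informative and safe query is available until learning is complete, whatever was queried before. It remains to find one that is not much longer.

### 3.1. Reformulation via Diophantine Approximation

The next lemma replaces a polyhedron by a section that keeps all its short points and is thick enough for rounding.

**Lemma 3.** Let $Q\subseteq\mathbb R^n$ be a projection of a rational polyhedron, let $\beta\ge1$ be an integer, and put $B=2^\beta$. In time polynomial in $\beta$ and the length of $Q$, one can either conclude that $Q$ has no $\beta$-short point, or find $d\ge0$, an injective rational affine map $\psi:\mathbb R^d\to\mathbb R^n$, a point $u^\circ$ and a number $\rho>0$ such that
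$$K=\{u\in\mathbb R^d\mid\psi(u)\in Q,\ \|\psi(u)\|_\infty\le B\}$$
satisfies:

(a) $\psi(K)$ contains every $\beta$-short point of $Q$;

(b) $u^\circ+[-\rho,\rho]^d\subseteq K\subseteq[-B,B]^d$;

(c) the lengths of $\psi$ and $\rho$ are bounded by a polynomial in $n$ and $\beta$ that does not depend on $Q$.

*Proof.* Set
$$\delta=\frac1{3(n+1)B},\qquad M=2^{(n+1)^2}\delta^{-(n+1)},\qquad\eta=\frac1{3BM}.$$
We maintain a list of affine equations satisfied by all $\beta$-short points of $Q$. Their coefficients are integers of absolute value at most $M+1$. The list starts empty.

In each round, solve the listed equations. If they are inconsistent, there is no short point. Otherwise, choose a set $I$ of $d$ free coordinates and parametrize the solutions by $\psi$, with $\psi(u)_I=u$. Then (a) holds and $K\subseteq[-B,B]^d$. If $K$ is empty, there is again no short point.

Otherwise, choose $v_0\in K$. For $j=1,\dots,d$, choose a rational vector $a$ with $\|a\|_\infty=1$ that is orthogonal to $v_1-v_0,\dots,v_{j-1}-v_0$. Using (P2), let $v_j$ maximize $|a^T(u-v_0)|$ over $K$. There are two cases.

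*Case 1: some maximum is at most $\eta$.* Let $\gamma$ be the corresponding vector $(a,-a^Tv_0)$ divided by its $\infty$-norm, which is at least one. Then $|\gamma^T(u,1)|\le\eta$ on $K$. By (P4), we find $\pi$ and $\nu\le M$ with $\|\pi-\nu\gamma\|_\infty\le\delta$. Since $\|\gamma\|_\infty=1$, we have $0<\|\pi\|_\infty\le M+1$.

If $x=p/q$ is a $\beta$-short point of $Q$, then $x_I\in K$, and so
$$|\pi^T(p_I,q)|\le\nu q\,|\gamma^T(x_I,1)|+(d+1)\delta B\le\tfrac13+\tfrac13.$$
The left side is an integer, hence zero. We append the equation $\pi^T(x_I,1)=0$ and start a new round. The new equation lowers $d$ or makes the list inconsistent, so this case occurs at most $n+1$ times.

*Case 2: all the maxima exceed $\eta$.* Each $v_j$ is then at Euclidean distance at least $\eta/n$ from the affine hull of its predecessors. Thus $Y=[v_1-v_0,\dots,v_d-v_0]$ satisfies $|\det Y|\ge(\eta/n)^n$. Its entries are bounded by $2B$ in absolute value, so those of $Y^{-1}$ are bounded by
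$$\Gamma=n!\,(2B)^n(n/\eta)^n.$$
Let $u^\circ$ be the barycenter of $v_0,\dots,v_d$, and let $\rho=1/((n+1)n^2\Gamma)$. A displacement of $\infty$-norm at most $\rho$ changes each barycentric coordinate by at most $n^2\Gamma\rho\le1/(d+1)$. This proves (b), and we stop.

The bound $M+1$ is the same in every round and does not depend on $Q$. Property (c) follows from Cramer's rule and the formula for $\rho$. Each round takes polynomial time by (P2) and (P4). ∎

### 3.2. An Algorithm with Optimal Running Time

Lemma 2(c) tells us that a precision of $\beta_\star$ always suffices. The algorithm raises its working precision until Lemma 3 produces an informative section.

> **Algorithm 1: Safe Learning with Short Queries**
>
> **Input:** $S$, $U_0$, $c$ and $\varepsilon\in(0,1)$.
>
> Let $R$ be the least power of two with $R\ge2n^2/\varepsilon$. Set $\beta=1$. If $S$ is bounded, raise $\beta$ until $S\subseteq[-2^\beta,2^\beta]^n$. For $k=0,1,2,\dots$:
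>
> 1. If $U_k$ is a singleton, return its element. Otherwise, if $S_k\subseteq W_k$, return "impossible" together with $U_k$.
> 2. If $k\le1$, compute points that affinely span $S_k$, and raise $\beta$ if necessary so that they are $\beta$-short.
> 3. Apply Lemma 3 to $(S_k,\beta)$. If it reports no short point, or if $\psi(\mathbb R^d)\subseteq W_k$, increase $\beta$ by one and repeat this step.
> 4. Let $u^\ast$ minimize $c^T\psi(u)$ over $K$. Put $\lambda=\varepsilon/(1+2^{\beta+1}\|c\|_1)$ and
> $$C=(1-\lambda)u^\ast+\lambda\big(u^\circ+[-\rho,\rho]^d\big).$$
> In the interior of each side of this cube, take the $R$ smallest integer multiples of $\lambda\rho/R$. Let $\mathcal G$ be the product of these $d$ sets.
> 5. Draw $u$ uniformly from $\mathcal G$. If $\psi(u)\in W_k$, move one coordinate of $u$ to an adjacent grid value so that $\psi(u)\notin W_k$.
> 6. Query $x_{k+1}=\psi(u)$.

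The move in Step 5 exists because $u$ and its grid neighbors affinely span $\mathbb R^d$, while $\psi(\mathbb R^d)\not\subseteq W_k$.

Correctness and running time need no further assumptions. For the exact count of measurements, we use the following condition.

**Definition 4.** An instance is *regular* if $S_0$ spans $\mathbb R^n$, or if $U_0$ is bounded and $A_\star$ maps some point of $S_0$ into the interior of $S$.

For example, an instance is regular whenever $U_0$ is bounded and $0\in\operatorname{int}S$.

**Lemma 5.** In a regular instance, if $x_1$ is in the relative interior of $S_0$, then $S_1$ spans $\mathbb R^n$. In particular, safe learning is possible.

*Proof.* Since $S_0\subseteq S_1$, only the second case of the definition needs an argument. Let $z\in S_0$ satisfy $A_\star z\in\operatorname{int}S$. We can write $x_1=tz+(1-t)z'$ with $z'\in S_0$ and $t\in(0,1]$, so $A_\star x_1\in\operatorname{int}S$.

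For $x\in S$ and $A\in U_1$, the image of $x_1+t(x-x_1)$ under $A$ is $A_\star x_1+tA(x-x_1)$. As $U_1$ is bounded, the point $x_1+t(x-x_1)$ lies in $S_1$ for small $t>0$. Hence the affine hull of $S_1$ contains $S$, which has nonempty interior. Querying a basis contained in $S_1$ determines $A_\star$. ∎

We can now state our main result.

**Theorem 6.** On every rational instance, and for every outcome of its random choices, Algorithm 1 makes only safe queries and has the following properties.

(i) It returns a matrix if and only if one-step safe learning is possible, and this matrix is $A_\star$. Otherwise it returns $U_\infty$. It makes at most $\min\{n,\dim U_0\}$ queries.

(ii) Its running time in the Turing model is bounded by a fixed polynomial in $N$ and $\beta_\star$.

(iii) With $\beta$ the current precision, $c^Tx_{k+1}\le c^Tx+\varepsilon$ for every $\beta$-short $x\in S_k$. If $S$ is bounded and $S_0$ has nonempty interior, this holds for every $x\in S_k$.

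Moreover:

(iv) If the instance is regular and $A_\star$ is in the relative interior of $U_0$, then with probability at least $1-\varepsilon$ the algorithm makes exactly $m_\star$ queries.

*Proof.* By convexity, $\mathcal G\subseteq C\subseteq K$. Since $\psi(K)\subseteq S_k$, every query is safe. By Lemmas 2(c) and 3(a), Step 3 raises $\beta$ only when $\beta<\beta_\star$, so that step terminates.

(i) Since $x_{k+1}\notin W_k$, each query increases $\dim W_k$ and decreases $\dim U_k$. This bounds the number of queries. When the algorithm stops, its experiment is exhaustive, and Lemma 2(b) applies.

(ii) Each coordinate of a point of $\mathcal G$ is an integer multiple of $\lambda\rho/R$ with absolute value at most $2^\beta$. By Lemma 3(c), the length of $x_{k+1}$ is therefore bounded by a fixed polynomial in $N$ and $\beta$. This bound does not involve the earlier queries, even though $u^\ast$ and $u^\circ$ may be long.

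At $k=0$, Step 2 leaves $\beta$ polynomial in $N$. Step 3 does not raise it, because $\psi(\mathbb R^d)\supseteq S_0$ and $S_0\not\subseteq W_0$. Thus $x_1$ has polynomial length, and $\beta$ is still polynomial in $N$ after Step 2 at $k=1$. From then on, only Step 3 changes $\beta$. Hence
$$\beta\le\max\{\operatorname{poly}(N),\beta_\star\}$$
throughout, and all queries and observations have length polynomial in $N$ and $\beta_\star$.

By (P1), (P2) and Lemma 3, each step takes time polynomial in these lengths and $\beta$. For Step 1, it suffices to compute points that affinely span $U_k$ and $S_k$. The grid is sampled one coordinate at a time. Finally, Lemma 3 is invoked at most $n+\beta_\star$ times.

(iii) Every $u\in C$ has the form $(1-\lambda)u^\ast+\lambda u'$ with $u'\in K$. Therefore
$$c^T\psi(u)\le c^T\psi(u^\ast)+\lambda\,2^{\beta+1}\|c\|_1\le c^T\psi(u^\ast)+\varepsilon.$$
Lemma 3(a) gives the first claim. If $S_0$ has nonempty interior, Step 2 ensures that $\psi(\mathbb R^d)=\mathbb R^n$ in every iteration. If $S$ is also bounded, then $\psi(K)=S_k$, which gives the second claim.

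(iv) Let $L$ be the linear space parallel to the affine hull of $U_0$, and let $e=\dim L\le n^2$. The case $e=0$ is trivial, so assume $e>0$. Write $m=m_\star\le n$, and let $\tilde x_1,\dots,\tilde x_m$ be a safe experiment that determines $A_\star$.

Because $A_\star$ is in the relative interior of $U_0$, the map $D\mapsto(D\tilde x_1,\dots,D\tilde x_m)$ is injective on $L$. Choose a nonzero $e\times e$ minor of this map, and regard it as a polynomial $\Delta$ in the $m$ queries. It is homogeneous of some degree $e_j$ in the $j$th query, with $\sum_je_j=e$. If $\Delta(x_1,\dots,x_m)\ne0$, then $U_m$ is a singleton.

Suppose that $k<m$ and that $\Delta(x_1,\dots,x_k,\cdot)$ is not identically zero. We claim that the last $m-k-1$ arguments can be fixed so that the resulting polynomial $F$ in the $(k+1)$st argument satisfies $F\circ\psi\not\equiv0$.

For $k=0$, Step 2 and Lemma 3 show that $\psi(\mathbb R^d)$ is the affine hull of $S_0$. It contains $\tilde x_1$, so we fix the other arguments to be $\tilde x_2,\dots,\tilde x_m$. Note also that $x_1$ is in the relative interior of $S_0$, because $\mathcal G\subseteq\operatorname{int}K$.

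For $k\ge1$, make any choice with $F\not\equiv0$. By Step 2, the affine space $\psi(\mathbb R^d)$ contains $S_1$, and by Lemma 5 it spans $\mathbb R^n$. The scalar multiples of its points are therefore dense in $\mathbb R^n$. Since $F$ is homogeneous, the claim follows.

By the Schwartz–Zippel lemma (Schwartz, 1980), the point drawn in Step 5 satisfies $F(\psi(u))=0$ with probability at most $e_{k+1}/R$. It satisfies $\psi(u)\in W_k$ with probability at most $1/R$. Outside these two events, $\Delta(x_1,\dots,x_{k+1},\cdot)\not\equiv0$. The total probability of failure is at most $(e+m)/R\le\varepsilon$. The algorithm cannot succeed with fewer than $m_\star$ queries, by definition. ∎

Randomness is used only for (iv). Choosing a fixed grid point in Step 5 gives a deterministic algorithm satisfying (i)–(iii).

### 3.3. The Value of Independent Rows

We say that $U_0$ has *independent rows* if each of its defining inequalities involves only one row of the matrix. This covers interval bounds on the entries, known sparsity and sign patterns, and row-stochastic matrices. Such instances need not be regular, and the dimension of $S_k$ can increase many times during learning.

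**Theorem 7.** The precision $\beta_\star$ is bounded by a fixed polynomial in $N$ in each of the following cases:

(a) $U_0$ has independent rows;

(b) the instance is regular;

(c) $U_0$ is bounded and $A_\star\in\operatorname{int}U_0$.

*Proof.* For (b), let $x_1$ be the barycenter of points of polynomial length that affinely span $S_0$. By Lemma 5, (P1) and (P2), the set $S_1$ contains a basis of polynomial length. Querying it determines $A_\star$.

For (c), the empty experiment is exhaustive if $S_0\subseteq\{0\}$. Otherwise take a nonzero $z\in S_0$. The map $A\mapsto Az$ is open, so $A_\star z\in\operatorname{int}S$ and (b) applies.

We prove (a) in two steps.

*Step 1: a relaxation of $S_k$ whose coefficients do not grow.* Consider any safe experiment $x_1,\dots,x_k$. Write $U_k=P_1^k\times\dots\times P_n^k$ as a product over rows. The recession cone of $P_i^k$ is
$$C_i^k=\{w\in C_i^0\mid w^Tx_j=0,\ j\le k\}.$$
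Let $I_k=\{\ell\mid h_\ell^TA_\star x_j=b_\ell\text{ for all }j\le k\}$ index the constraints that have been tight at every observation. Let $Z_k$ be the set of $z\in S$ with $A_\star z\in S$ that satisfy
$$h_\ell^TAz\le b_\ell\qquad\forall\ell\in I_k,\ A\in U_k,\tag{2}$$
$$h_{\ell i}\,w^Tz\le0\qquad\forall\ell,\ i,\ w\in C_i^k.\tag{3}$$
Condition (3) says that each function $A\mapsto h_\ell^TAz$ is bounded above on $U_k$. Hence $S_k\subseteq Z_k$.

We claim that $Z_k$ is defined by inequalities whose lengths are bounded by a polynomial in $N$ alone. Fix $\ell$ and $i$ with $h_{\ell i}\ne0$, and let $j\le k$. Since $x_j\in Z_{j-1}$, the function $w\mapsto h_{\ell i}w^Tx_j$ is nonpositive on $C_i^{j-1}$. Thus $C_i^j$ is a face of $C_i^{j-1}$. By induction, $C_i^k$ is a face of $C_i^0$.

Suppose in addition that $\ell\in I_k$. Safety of $x_j$ then implies that $A_\star$ maximizes $h_\ell^TAx_j$ over $U_{j-1}$. This maximization separates over rows, so the $i$th row of $A_\star$ maximizes $h_{\ell i}a^Tx_j$ over $a\in P_i^{j-1}$. Thus $P_i^j$ is a face of $P_i^{j-1}$. By induction, $P_i^k$ is a face of $P_i^0$.

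By (P3), all these faces have generating points and rays of length polynomial in $N$. It suffices to impose (3) on the generating rays. Given (3), it suffices to impose (2) when each row with $h_{\ell i}\neq0$ is a generating point. This proves the claim.

*Step 2: a short exhaustive experiment.* We construct points $z_1,z_2,\dots$ and queries
$$x_k=\frac{\sum_{j\le k}\omega^jz_j}{\sum_{j\le k}\omega^j},$$
with $\omega\in(0,1)$ fixed below. Suppose that $x_1,\dots,x_k$ is safe but not exhaustive. Then $Z_k\not\subseteq W_k$. By Step 1 and (P3), we can choose $z_{k+1}\in Z_k\setminus W_k$ with length bounded by a polynomial in $N$ that is independent of $k$ and $\omega$.

The vectors $z_1,\dots,z_k$ and $x_1,\dots,x_k$ have the same span. Hence the construction has at most $n$ steps, and $U_k$ is cut out of $U_0$ by the equations $Az_j=A_\star z_j$, $j\le k$, which have polynomial length. Consequently there is an integer $\kappa=\operatorname{poly}(N)$, independent of $k$ and $\omega$, such that:

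- each slack $b_\ell-h_\ell^TA_\star z_j$ is either zero or at least $2^{-\kappa}$;
- $h_\ell^TAz_{k+1}-b_\ell\le2^\kappa$ for all $A\in U_k$ and all $\ell$.

The second statement holds because the corresponding linear program has polynomial length and is bounded, by (3).

Set $\omega=2^{-2\kappa}$. For $A\in U_k$, consider
$$\sum_{j\le k+1}\omega^j\,(h_\ell^TAz_j-b_\ell).$$
The first $k$ terms are nonpositive, since $Az_j=A_\star z_j\in S$. If $\ell\in I_k$, the last term is nonpositive by (2). If $\ell\notin I_k$, then some $z_j$ with $j\le k$ has positive slack, and the sum is at most
$$-\omega^k2^{-\kappa}+\omega^{k+1}2^\kappa=0.$$
Thus $Ax_{k+1}\in S$. Also $x_{k+1}\in S$ by convexity, so $x_{k+1}$ is safe. The construction ends with an exhaustive experiment whose queries have polynomial length. ∎

**Corollary 8.** In each case of Theorem 7, Algorithm 1 runs in polynomial time and either recovers $A_\star$ or certifies that no safe experiment can.

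### 3.4. An Example Separating the Two Algorithms

We describe our examples by *input coordinates* and *outputs*. An output is a linear form in the input coordinates, whose coefficients may depend on unknown parameters. Each output has a state coordinate of its own, and the form is the corresponding row of $A$. The rows belonging to input coordinates are zero.

**Theorem 9.** For every $m\ge2$ there is an instance with $n=10m$, $N=\operatorname{poly}(n)$, $S=[-1,1]^n$, and $U_0$ an interval matrix centered at $A_\star$, with the following properties. Every implementation of the greedy algorithm makes at least $m$ queries, and its $m$th query has a coordinate equal to $3^{-2^{m-1}}$. In contrast, $\beta_\star=1$ and $m_\star=2$, and all the hypotheses in Theorem 6(iii) and (iv) hold.

*Proof.* The input coordinates are $s$ and $t_j,u_j,v_j$ for $1\le j\le m$. We write $t_{m+1}=0$. There is an output $s+g/7$ for each of the following $7m-1$ forms $g$:
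$$
\begin{aligned}
&\text{(F1)}&&t_{j+1}-t_j+\theta_jt_j&&(j\le m),\\
&\text{(F2)}&&-u_j,\quad-v_j,\quad t_j-t_{j+1}-u_j,\quad v_j-t_j+t_{j+1}&&(j\le m),\\
&\text{(F3)}&&\phi_jt_j+\phi_j'v_j-u_j-2(s-t_{j+1})&&(j<m),\\
&\text{(F4)}&&\chi_ju_j+\chi_j'v_j-v_{j+1}-2(s-t_{j+1})&&(j<m),\\
&\text{(F5)}&&(t_1-t_2)/3-v_1.
\end{aligned}
$$
The parameters $\theta_j,\phi_j,\phi'_j,\chi_j,\chi'_j$ range independently over $[-1,1]$, and their true values are zero. Each occurs in one entry of $A$, so $U_0$ is an interval matrix centered at $A_\star$. The cost is
$$\sum_j(u_j+v_j)-13\sum_jt_j-7(15m+9)s+(\text{sum of the output coordinates}).$$

All entries of all matrices in $U_0$ lie in $[-1,1]$. Hence $S_0$ contains the unit $\ell_1$-ball, and querying the unit vectors shows that $\beta_\star=1$. Every row has at most two uncertain entries, and some have exactly two. So two queries are necessary, and the queries $(1,\dots,1)/n^2$ and $(1,2,\dots,n)/n^2$ suffice.

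Put $a_k=3^{-2^{k-1}}$. For $k\le m$, define $x^{(k)}$ by
$$s=t_1=\dots=t_k=u_k=1,\qquad v_k=a_k,\qquad u_{k-1}=a_{k-1}\ \ (\text{if }k>1),$$
with the other input coordinates equal to $0$ and the output coordinates equal to $-1$. We show by induction that $x^{(k)}$ is the $k$th greedy query.

*Safety.* The observations at $x^{(1)},\dots,x^{(k-1)}$ impose exactly the following conditions:

- $\theta_j=0$ for $j\le k-1$;
- $\phi_j=\phi'_j=\chi_j=\chi'_j=0$ for $j\le k-2$;
- if $k>1$, then $\phi_{k-1}=-a_{k-1}\phi'_{k-1}$ and $\chi_{k-1}=-a_{k-1}\chi'_{k-1}$.

Under these conditions every form is nonpositive at $x^{(k)}$. For (F1), (F2) and (F5), this is direct substitution. Forms (F3) and (F4) vanish for $j\le k-2$, and are nonpositive for $j\ge k$ because their last term is $-2$. For $j=k-1$, they equal $\phi_j-a_j\le0$ and $\chi_ja_j-a_j^2\le0$. Since $|g|\le7$ on $S$, all outputs lie in $[0,1]$. Thus $x^{(k)}\in S_{k-1}$.

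*Optimality.* Let $x\in S_{k-1}$, and put
$$\sigma=7(1-s)\ge0,\qquad\tau=\sum_{j\le k}(1-t_j)\ge0.$$
Every form is at most $\sigma$ at $x$, for all consistent parameters. Taking $\theta_j=1$ for $j\ge k$ in (F1), and then using (F2), gives
$$t_j\le\sigma\ \ (j>k),\qquad u_j,v_j\ge-\sigma\ \ (j\le m),\qquad u_k\ge1-\tau-2\sigma.$$
If $k>1$, we also have $v_{k-1}\le\tau+\sigma$ and $s-t_k\le\tau$. Using the parameter pair $(a_{k-1},-1)$ first in (F3) and then in (F4), we obtain
$$u_{k-1}\ge a_{k-1}-4\tau-2\sigma,\qquad v_k\ge a_k-7\tau-4\sigma.$$
For $k=1$, the last bound follows from (F5). Adding up the contributions to the cost,
$$c^Tx-c^Tx^{(k)}\ge-(12\tau+8\sigma+2m\sigma)+(13\tau-13m\sigma)+(15m+9)\sigma=\tau+\sigma.$$
So a minimizer has $\tau=\sigma=0$. The bounds above then show that each coordinate of $x$ contributes at least as much to the cost as the same coordinate of $x^{(k)}$. All cost coefficients are nonzero, so $x^{(k)}$ is the unique minimizer.

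This minimizer is linearly independent of the earlier queries, which have $t_k=0$. The set $U_{k-1}$ is not a singleton, because $\theta_m$ is still free. The greedy algorithm therefore queries $x^{(k)}$. ∎

On these instances, each query of Algorithm 1 is within $\varepsilon$ of the cheapest safe query available, so the savings do not come from ignoring the cost.

## 4. One-Step Safe Learning with Coupled Rows

We now show that the dependence on $\beta_\star$ in Theorem 6 cannot be removed for general priors.

An *arithmetic circuit* is a sequence of gates with values $\alpha_1=1$ and $\alpha_g=\alpha_i\circ\alpha_j$, where $i,j<g$ and $\circ\in\{+,-,\times\}$. The problem PosSLP asks whether the last value is positive. It is not known to be in P, and the sum-of-square-roots problem reduces to it (Allender et al., 2009).

Let CircuitLP be the following problem. The input is a circuit and a matrix $G$ whose entries are specified as gate values, $G_{ij}=\alpha_{g(i,j)}$, with columns numbered from $0$. The question is whether
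$$G\xi\ge0,\qquad\xi_0>0\tag{4}$$
has a real solution. PosSLP is the special case of the $1\times1$ matrix $G=(\alpha-1)$.

### 4.1. Reformulation as Linear Programming over Circuits

**Theorem 10.** Deciding from $(S,U_0,A_\star)$ whether one-step safe learning is possible is polynomial-time Turing equivalent to CircuitLP. In particular, it is PosSLP-hard. Hardness holds even when $S$ is a box, $U_0$ is a polytope centered at $A_\star$, and all the data lie in $\{0,\pm1\}$.

*Proof.* **From CircuitLP to safe learning.** For each gate $g$, introduce parameters $p_g,q_g\in[-1,1]$ with true value zero, and write
$$\langle g;u,v\rangle=p_gu+q_gv.$$
The input coordinates are $t_g,w_g,z_g$ for each gate, $\xi_j$ for each column of $G$, and $\zeta_{ij}$ for each entry of $G$. They have range $[-1,1]$.

The outputs are of two kinds. The *tests* have range $[0,1]$. They are:

- $z_1-t_1$ and $t_1-z_1$;
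- $\langle i;w_g,t_g\rangle$ and $\langle j;z_g,w_g\rangle$, if $\alpha_g=\alpha_i\alpha_j$;
- $\langle i;w_g,t_g\rangle$ and $\langle j;z_g-w_g,\pm t_g\rangle$, if $\alpha_g=\alpha_i\pm\alpha_j$;
- $\langle g(i,j);\zeta_{ij},\xi_j\rangle$ for each entry of $G$, $\sum_j\zeta_{ij}$ for each row of $G$, and $\xi_0$.

The *reports* have range $[-1,1]$. They are $\langle g;z_g,t_g\rangle$, $p_g\xi_0$ and $q_g\xi_0$ for each gate.

Let $S$ be the product of these ranges. Every parameter is itself an entry of $A$, and every entry is a constant in $\{0,\pm1\}$ or a signed parameter. Hence $U_0$ has a polynomial-size description of the stated form.

Let $\Theta$ be the set of parameter vectors in the cube with $q_g=-\alpha_gp_g$ for all $g$. It contains the true parameters, and each $p_g$ takes both signs on it. On $\Theta$,
$$\langle g;u,v\rangle=p_g(u-\alpha_gv).$$
Suppose that all of $\Theta$ is consistent with the observations so far. A safe query must then have $u=\alpha_gv$ in every test $\langle g;u,v\rangle$. Together with the other tests, this gives
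$$z_g=\alpha_gt_g\ \ \text{for all }g,\qquad\zeta_{ij}=G_{ij}\xi_j,\qquad G\xi\ge0,\qquad\xi_0\ge0.$$
If $\xi_0=0$, every output is constant on $\Theta$, so all of $\Theta$ remains consistent. Since $\Theta$ is not a singleton, we conclude:
$$\text{every safe experiment that determines }A_\star\text{ has a query whose }\xi\text{-part solves (4).}\tag{5}$$

Conversely, suppose that (4) is solvable. We learn the relations $q_g=-\alpha_gp_g$ in order. For $g=1$, query a small positive multiple of $(t_1,w_1,z_1)=(1,0,1)$. For $\alpha_g=\alpha_i\circ\alpha_j$, query a small positive multiple of $(t_g,w_g,z_g)=(1,\alpha_i,\alpha_g)$. All other coordinates are zero. The tests vanish by the relations already known, so the query is safe. The report $\langle g;z_g,t_g\rangle$ gives the new relation.

Finally, query a small positive multiple of a solution $\xi$ of (4), with $\zeta_{ij}=G_{ij}\xi_j$ and all other coordinates zero. This query is safe, and the reports $p_g\xi_0$ and $q_g\xi_0$ reveal every parameter.

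**From safe learning to CircuitLP.** Represent each rational number as a quotient of two gate values. An arithmetic operation adds a constant number of gates. Sign tests are instances of CircuitLP. So are feasibility tests for systems of linear inequalities, after clearing denominators and homogenizing.

We can also find a solution of a feasible system. Go through its inequalities, turning each into an equation whenever feasibility is preserved. No remaining inequality is tight anywhere on the resulting polyhedron. That polyhedron is therefore the solution set of the equations, and Gaussian elimination gives a point in it.

To find a point of $\{y\mid My\le f\}$ with $a^Ty>a_0$, or to show that none exists, solve
$$My\le\tau f,\qquad\tau\ge1,\qquad a^Ty\ge\tau a_0+1,$$
and take $y/\tau$. Apply this to the description (P1) of $S_k$, with $a_0=0$ and with $\pm a$ ranging over a basis of $\operatorname{span}(x_1,\dots,x_k)^\perp$. We either find a safe query outside this span or conclude that the experiment is exhaustive. Observations can be computed, since $A_\star$ is given.

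After at most $n$ queries, we have a description of $U_\infty$. The same subroutine checks whether some element of $U_\infty$ differs from $A_\star$ in some entry. By Lemma 2(b), this decides the problem. The numbers of gates and oracle calls are polynomial. ∎

### 4.2. Examples

The first example gives an unconditional lower bound.

**Corollary 11.** There are instances with $N=\operatorname{poly}(n)$ on which one-step safe learning is possible and $\beta_\star=2^{\Omega(n)}$. On them, every successful safe learner that writes its queries as binary fractions takes exponential time.

*Proof.* Compute $\alpha=2^{2^m}$ by repeated squaring, and apply the reduction above to $G=(-\alpha\ \ 1)$. Then $n=O(m)$, and (4) is solvable. By (5), every successful experiment has a query with $\xi_1\ge\alpha\xi_0>0$. When this query is written over a common denominator, the numerator of $\xi_1$ is at least $\alpha$. Hence $\beta_\star\ge2^m$. ∎

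The second example shows that no algorithm can satisfy Theorem 6(iv) if regularity is dropped. Take input coordinates $w,z\in[-1,1]^2$, and parameters $\theta\in[1,2]^2$ and $\phi\in[-1,1]$ whose true values are interior. The output $\theta^Tz$ has range $\{0\}$. The outputs $\theta^Tw$, $\theta_1z_1$, $\theta_2z_1$ and $\phi z_1$ have range $[-1,1]$.

The first safe query must have $z=0$, and learning $\phi$ requires a query with $z_1\ne0$. A safe second query with $z\ne0$ exists exactly when the first query used a nonzero $w$ orthogonal to the true $\theta$. In that case, taking $z$ to be a small multiple of that $w$ reveals all the parameters. Thus $m_\star=2$.

The distribution of an algorithm's first query does not depend on $\theta$. Among any $J$ pairwise nonparallel values of $\theta$, there is therefore one for which the algorithm finishes in two queries with probability at most $1/J$.

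## References

A. A. Ahmadi, A. Chaudhry, V. Sindhwani, and S. Tu. Safely learning dynamical systems from short trajectories. *Learning for Dynamics and Control*, 2021. arXiv:2011.12257.

A. A. Ahmadi, A. Chaudhry, V. Sindhwani, and S. Tu. Safely learning dynamical systems. arXiv:2305.12284, 2023.

E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen. On the complexity of numerical analysis. *SIAM Journal on Computing*, 38(5), 2009.

N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco, and D. Persson. Query efficient structured matrix learning. *Conference on Learning Theory*, 2026.

A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7, 1987.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

D. Halikias and A. Townsend. Structured matrix recovery from matrix-vector products. *Numerical Linear Algebra with Applications*, 31(1), 2024.

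H. Jiang. Minimizing convex functions with rational minimizers. arXiv:2007.01445, 2020.

A. K. Lenstra, H. W. Lenstra, and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261, 1982.

D. Liu and M. Khosravi. Safe performance-aware online input design. arXiv:2611.12822, 2026.

T. Lu, M. Zinkevich, C. Boutilier, B. Roy, and D. Schuurmans. Safe exploration for identifying linear systems via robust optimization. arXiv:1711.11165, 2017.

S. E. Otto. A note on recovering matrices in linear families from generic matrix-vector products. Technical note, 2023.

A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27(4), 1980.

A. Shakouri, H. J. van Waarde, and M. K. Camlibel. Experiment design for set-membership identification: From prior knowledge to universal inputs. arXiv:2607.00844, 2026.

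S. P. Tarasov and M. N. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. *Discrete Applied Mathematics*, 156(11), 2008.

Y. Yang, Z. Zheng, and S. E. Li. On the equilibrium between feasible zone and uncertain model in safe exploration. arXiv:2602.00636, 2026.
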